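\documentclass[manuscript,screen]{acmart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\setcopyright{none}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Inference on Data Fairness from a Single Moment Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A fairness audit may concern the population that supplies the training data rather than any one model fitted to it.
  Rudoler, Asemota, and Hooker base such audits on a theorem for sample-split one-step estimators: the estimator is asymptotically linear, and its Wald interval has nominal limiting coverage.
  The usual proof controls the estimate and its standard error by separate arguments.
  Here we measure both errors in one Euclidean norm, whose mean square is known exactly.
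  One use of Markov's inequality then reduces the whole theorem to the interval for an ordinary sample mean, with no added assumptions.
  The same identity covers the probabilistic and thresholded estimators of demographic parity and equal opportunity.
\end{abstract}

\maketitle

\section{Introduction}
When a learned decision rule treats two groups differently, the cause may be an unlucky training sample or the population from which that sample came.
Telling these apart requires a confidence interval for a property of the population.
Rudoler, Asemota, and Hooker \cite{rudoler} construct such intervals for \emph{data fairness} criteria.
They fit nuisance functions on one sample, correct the plug-in estimate on a second, and compute a standard error from the fitted influence function.

Their main theorem \cite[Proposition 1]{rudoler} says that the corrected estimate is asymptotically linear and that the resulting interval is valid.
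The first claim is normally proved by decomposing the error and bounding an empirical process term.
The second needs another argument, showing that the estimated variance is consistent.
The parity and opportunity estimators need further work, since they divide by group frequencies taken from the evaluation sample.

We observe that the estimate and its standard deviation are the sample mean and sample standard deviation of a single list of numbers.
It is therefore enough to compare that list with the one an oracle would use, in a norm that controls both statistics.
The mean square of this norm has two terms, and the two rate assumptions of the theorem make them vanish.

This paper makes three contributions:
\begin{itemize}[noitemsep,topsep=0pt]
  \item We prove the main theorem of \cite{rudoler}, including coverage, from one moment identity. No empirical process term is split off, and the fitted variance needs no probability bound of its own.
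  \item We handle estimated group frequencies and differences between groups by the triangle inequality for the same norm.
  \item We recover the doubly robust and thresholded results of \cite{rudoler} without repeating the limit argument.
\end{itemize}

Section \ref{sec:setup} contains the entire proof of the main theorem, and the rest of Section \ref{sec:inference} treats the individual metrics.
Section \ref{sec:discussion} assesses what has been simplified.
The appendices concern only the applications.

\paragraph{Related Work}
Sample splitting for one-step estimators is classical \cite{bickel,schick}.
The shortest earlier proof of asymptotic linearity that we know uses Lemma 2 of Kennedy, Balakrishnan, and G'Sell \cite{kbg}, as presented in Kennedy's review \cite[Section 4]{kennedy}.
It conditions on the training sample and applies Chebyshev's inequality to the centered empirical process term.
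Appendix A of \cite{rudoler} takes this route, and does not write out variance consistency for a general estimand.
That lemma is the closest precursor of our argument.
We take from it both the conditioning and the use of a deviation threshold that depends on the training data.

The treatments of coverage that we know give the variance its own proof.
Examples are Chernozhukov et al.\ \cite[Theorems 3.1 and 3.2]{dml}, whose linear scores also include ratio estimators; Chernozhukov, Newey, and Singh \cite[Theorems 5.1 and 5.3]{cns}; and, for cross-validation, Bayle et al.\ \cite[Theorems 1--4]{bayle}.
These papers also have aims, such as uniformity or growing numbers of folds, that we do not pursue.
Comparing the fitted and oracle sample variances through the Euclidean distance between the two lists is standard; see, for instance, \cite[Appendix B.4]{jeong}.
Our addition is to put the mean and the standard deviation into one norm and compute its mean square exactly.

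In the applications, the product form of the bias belongs to the general theory of doubly robust functionals \cite{robins,rotnitzky}.
The margin bound on disagreement between plug-in and true decisions is due to Audibert and Tsybakov \cite{audibert}.
The estimands, estimators, and influence functions are those of \cite{rudoler}.
None of these results is assumed below.
Apart from elementary inequalities, we use only the central limit theorem, the law of large numbers, and Slutsky's theorem.

\section{Inference for Data Fairness}
\label{sec:inference}

If the true influence function were known, inference would be that for the mean of an i.i.d.\ sample.
We show that fitting it changes the estimate and the standard error negligibly.

\subsection{Setup}
\label{sec:setup}

An observation $O=(X,G,Y)\sim P$ consists of features, a binary group label, and a binary outcome.
The evaluation sample $O_1,\dots,O_n$, with $n\ge2$, is i.i.d.\ from $P$.
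It is independent of $\cT$, which collects the training data and any randomness used in fitting, and which may vary with $n$.
We write $P[f]$, $\Var_P[f]$, and $\|f\|=P[f^2]^{1/2}$ for moments over a fresh observation with $\cT$ held fixed, and
\[
  P_n[f]=\frac1n\sum_{i=1}^n f(O_i),\qquad
  s_n(f)^2=\frac1{n-1}\sum_{i=1}^n\big(f(O_i)-P_n[f]\big)^2 .
\]

\paragraph{The estimator.}
Let $\Psi(P)$ be a real estimand with influence function $\phi=\phi(\,\cdot\,;P)$.
We use only that $P[\phi]=0$ and $\sigma^2=\Var_P[\phi]<\infty$.
Let $\hat P$ be fitted from $\cT$, and put $\hat\phi=\phi(\,\cdot\,;\hat P)$.
The one-step estimator, its estimated standard deviation, and the von Mises remainder are
\[
  \bar\Psi=\Psi(\hat P)+P_n[\hat\phi],\qquad
  \hat\sigma=s_n(\hat\phi),\qquad
  R=\Psi(\hat P)-\Psi(P)+P[\hat\phi].
\]

\paragraph{One norm for both errors.}
Define
\[
  N_n(f)^2=n\,P_n[f]^2+s_n(f)^2 .
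\]
Both $s_n(f)$ and $N_n(f)$ are Euclidean lengths of linear images of $(f(O_i))_{i\le n}$, so both obey the triangle inequality.
Suppose an estimate $\bar\Psi$ and a number $\hat\sigma$ are the sample mean and sample standard deviation of $\Psi(P)+\phi+h$, for any function $h$.
Then $\bar\Psi-\Psi(P)-P_n[\phi]=P_n[h]$ and $|\hat\sigma-s_n(\phi)|\le s_n(h)$, so
\begin{equation}
  n\big(\bar\Psi-\Psi(P)-P_n[\phi]\big)^2+\big(\hat\sigma-s_n(\phi)\big)^2\le N_n(h)^2 .
  \label{eq:compare}
\end{equation}

\paragraph{The moment identity.}
Let $f$ be determined by $\cT$, so that the $f(O_i)$ are i.i.d.\ given $\cT$.
Their average has variance $\Var_P[f]/n$ and their sample variance is unbiased. Hence
\begin{equation}
  \E\big[N_n(f)^2\mid\cT\big]=n\,P[f]^2+2\Var_P[f]=:V_n(f).
  \label{eq:moment}
\end{equation}
Markov's inequality, applied given $\cT$ and then averaged, gives $\Prob\big(N_n(f)^2>V_n(f)/\eta\big)\le\eta$ for all $\eta>0$.
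Training samples with $V_n(f)=0$ or $V_n(f)=\infty$ contribute nothing to this probability.
Thus
\begin{equation}
  N_n(f)^2=O_P\big(V_n(f)\big).
  \label{eq:markov}
\end{equation}
This is the only probability bound we need for a fitted function.

\begin{proposition}[asymptotic linearity and coverage]
  \label{prop:linear}
  Suppose $\|\hat\phi-\phi\|=o_P(1)$ and $R=o_P(n^{-1/2})$. Then
  \[
    \bar\Psi-\Psi(P)=P_n[\phi]+o_P(n^{-1/2}),\qquad
    \sqrt n\big(\bar\Psi-\Psi(P)\big)\xrightarrow{d}N(0,\sigma^2),\qquad
    \hat\sigma\xrightarrow{P}\sigma .
  \]
  If $\sigma>0$ and $0<\alpha<1$, the interval $\bar\Psi\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$ contains $\Psi(P)$ with probability tending to $1-\alpha$, where $z_q$ is the standard normal $q$-quantile.
\end{proposition}

\begin{proof}
  Take $h=\Psi(\hat P)+\hat\phi-\Psi(P)-\phi$.
  Its mean is $R$ and its variance is at most $\|\hat\phi-\phi\|^2$, so \eqref{eq:markov} gives
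  \[
    N_n(h)^2=O_P\big(nR^2+2\|\hat\phi-\phi\|^2\big)=o_P(1).
  \]
  Since $\bar\Psi$ and $\hat\sigma$ are the sample mean and standard deviation of $\Psi(\hat P)+\hat\phi$, inequality \eqref{eq:compare} yields
  \[
    \Big(\sqrt n\big(\bar\Psi-\Psi(P)\big),\ \hat\sigma\Big)
    =\big(\sqrt n\,P_n[\phi],\ s_n(\phi)\big)+o_P(1).
  \]
  On the right, the first coordinate tends in law to $N(0,\sigma^2)$ by the central limit theorem, and the second tends in probability to $\sigma$ by the law of large numbers.
  If $\sigma>0$, Slutsky's theorem gives $\sqrt n(\bar\Psi-\Psi(P))/\hat\sigma\xrightarrow{d}N(0,1)$, and coverage follows.
\end{proof}

This is Proposition 1 of \cite{rudoler} in full.
The statement there also lists positivity conditions, which are not needed once $\phi$ is given.
Note that after its first display the proof uses only $N_n(h)=o_P(1)$.
The same conclusions therefore hold when $h$ depends on the evaluation sample, provided that its norm vanishes.

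\subsection{Demographic Parity and Equal Opportunity}
\label{sec:parity}

Both criteria compare averages over two strata.
For $g\in\{0,1\}$, let $S_g=\ind\{G=g\}$ for parity and $S_g=\ind\{Y=1,G=g\}$ for equal opportunity.
Assume $p_g=P[S_g]>0$, and let $\hat p_g=P_n[S_g]$.
Each metric is specified below by a bounded function $A_g$ and a fitted version $\hat A_g$ determined by $\cT$. Set
\[
  \Psi_g=\frac{P[A_g]}{p_g},\qquad
  \phi_g=\frac{A_g-\Psi_gS_g}{p_g},\qquad
  \bar\Psi_g=\frac{P_n[\hat A_g]}{\hat p_g},\qquad
  \hat\phi_g=\frac{\hat A_g-\bar\Psi_gS_g}{\hat p_g},
\]
with $\bar\Psi_g=\hat\phi_g=0$ if $\hat p_g=0$.
Here $\hat\phi_g$ depends on the evaluation sample, so Proposition \ref{prop:linear} does not literally apply.
Appendix \ref{app:ratio} closes the gap with one algebraic identity.

\begin{proposition}[stratum contrasts]
  \label{prop:ratio}
  Suppose that, for both groups, $d_g=\hat A_g-A_g$ satisfies
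  \begin{equation}
    P[d_g]=o_P(n^{-1/2}),\qquad \|d_g\|=o_P(1).
    \label{eq:check}
  \end{equation}
  Then all conclusions of Proposition \ref{prop:linear} hold with $\Psi(P)=\Psi_1-\Psi_0$, $\bar\Psi=\bar\Psi_1-\bar\Psi_0$, $\phi=\phi_1-\phi_0$, and $\hat\sigma=s_n(\hat\phi_1-\hat\phi_0)$.
\end{proposition}

\subsection{Double Robustness}
\label{sec:dr}

Let $D(x)=\E[Y\mid X=x]$ and $a_g(x)=\E[S_g\mid X=x]$, and let $\hat D$ and $\hat a_g$ be training-sample fits with values in $[0,1]$.
In the notation of \cite{rudoler}, $a_g$ is $\pi$ or $1-\pi$ for parity and $\rho_g$ for equal opportunity.
Their probabilistic estimators correspond to
\[
  A_g=S_gD+a_g(Y-D),\qquad \hat A_g=S_g\hat D+\hat a_g(Y-\hat D),
\]
for which $\Psi_g=\E[D(X)\mid S_g=1]$. Subtracting,
\[
  d_g=(S_g-\hat a_g)(\hat D-D)+(\hat a_g-a_g)(Y-D).
\]
The factors $S_g-\hat a_g$ and $Y-D$ lie in $[-1,1]$, and their conditional means given $X$ are $a_g-\hat a_g$ and $0$. Therefore
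\begin{equation}
  P[d_g]=-P\big[(\hat a_g-a_g)(\hat D-D)\big],\qquad
  \|d_g\|\le\|\hat D-D\|+\|\hat a_g-a_g\| .
  \label{eq:product}
\end{equation}
By Cauchy--Schwarz, \eqref{eq:check} holds if both nuisances are $\mathcal L_2$-consistent and $\|\hat a_g-a_g\|\,\|\hat D-D\|=o_P(n^{-1/2})$.
These are the conditions of \cite{rudoler}.
Appendix \ref{app:dr} shows that one consistent nuisance suffices for a consistent point estimate, and recovers the conditional bias formula.

\subsection{Conditional Mutual Information}

Let $\ell(O;P)=\log\{p(G,Y\mid X)/(p(G\mid X)\,p(Y\mid X))\}$, assumed square-integrable.
Conditional mutual information is $\Psi(P)=P[\ell(\,\cdot\,;P)]$, with $\phi=\ell(\,\cdot\,;P)-\Psi(P)$.
Its one-step estimator is $P_n[\ell(\,\cdot\,;\hat P)]$, and Proposition \ref{prop:linear} applies as stated, with $h=\ell(\,\cdot\,;\hat P)-\ell(\,\cdot\,;P)$.
Under conditional independence $\sigma=0$, so there, as in \cite{rudoler}, the proposition makes no claim about coverage.

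\subsection{Thresholded Decisions}
\label{sec:thresholded}

Fix $c\in(0,1)$ and put $D_c=\ind\{D\ge c\}$ and $\hat D_c=\ind\{\hat D\ge c\}$.
The thresholded metrics correspond to
\[
  A_g=S_gD_c,\qquad \hat A_g=S_g\hat D_c .
\]
Now $d_g$ takes values in $\{-1,0,1\}$.
With $q_g=P[|d_g|]$, the probability of a changed decision in stratum $g$, we have $|P[d_g]|\le q_g$ and $\|d_g\|^2=q_g$.
So both parts of \eqref{eq:check} follow from $q_g=o_P(n^{-1/2})$.
Appendix \ref{app:threshold} derives this rate from the margin assumption, which proves Proposition 2 of \cite{rudoler}.

\section{Discussion}
\label{sec:discussion}

The standard proof bounds the effect of fitting twice, once for a centered average and once for a variance, and carries the remainder alongside.
Here the three are accounted for together: in \eqref{eq:moment}, the remainder is $P[h]$, and the estimate and the standard deviation each contribute one copy of $\Var_P[h]$.
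Because the conclusion is that a norm is small, it passes to sums and to multiples by random scalars that are bounded in probability, and variance consistency passes with it.
This lets one bound replace the three sample-splitting arguments in Appendices A, C, and F of \cite{rudoler}, together with the variance step that each of them requires.

\paragraph{Limitations and Future Work}
We claim a simpler proof, not a new theorem or a new probabilistic tool.
The earlier proof of asymptotic linearity alone is already short, and if $s_n$ is deleted from our norm, what remains is essentially the computation of \cite{kbg}.
The saving lies in the full statement with coverage, and in its extension to the estimators actually used.

We do not reprove that the influence functions are efficient, since none of the propositions uses this.
Like the original theorem, ours does not cover targeted maximum likelihood updates fitted on the evaluation labels.
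Inequality \eqref{eq:compare} does not need independence, so bounding $N_n(h)$ for those updates would be a natural next step.

\section*{Generative AI Usage Disclosure}
This manuscript, including its proofs, was written by Claude, an AI model. The proofs have not been machine-checked.

\begin{thebibliography}{99}

\bibitem{audibert}
J.-Y. Audibert and A. B. Tsybakov. 2007.
Fast learning rates for plug-in classifiers.
\emph{Annals of Statistics} 35(2), 608--633.

\bibitem{bayle}
P. Bayle, A. Bayle, L. Janson, and L. Mackey. 2020.
Cross-validation confidence intervals for test error.
\emph{Advances in Neural Information Processing Systems} 33. arXiv:2007.12671.

\bibitem{bickel}
P. J. Bickel. 1982.
On adaptive estimation.
\emph{Annals of Statistics} 10(3), 647--671.

\bibitem{dml}
V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. 2018.
Double/debiased machine learning for treatment and structural parameters.
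\emph{Econometrics Journal} 21(1), C1--C68.

\bibitem{cns}
V. Chernozhukov, W. K. Newey, and R. Singh. 2021.
A simple and general debiased machine learning theorem with finite sample guarantees.
arXiv:2105.15197.

\bibitem{jeong}
Y. Jeong and D. Rothenh\"ausler. 2022.
Calibrated inference: statistical inference that accounts for both sampling uncertainty and distributional uncertainty.
arXiv:2202.11886.

\bibitem{kennedy}
E. H. Kennedy. 2022.
Semiparametric doubly robust targeted double machine learning: a review.
arXiv:2203.06469.

\bibitem{kbg}
E. H. Kennedy, S. Balakrishnan, and M. G'Sell. 2020.
Sharp instruments for classifying compliers and generalizing causal effects.
\emph{Annals of Statistics} 48(4), 2008--2030.

\bibitem{robins}
J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. 2008.
Higher order influence functions and minimax estimation of nonlinear functionals.
arXiv:0805.3040.

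\bibitem{rotnitzky}
A. Rotnitzky, E. Smucler, and J. M. Robins. 2021.
Characterization of parameters with a mixed bias property.
\emph{Biometrika} 108(1), 231--238.

\bibitem{rudoler}
J. Rudoler, A. Asemota, and G. Hooker. 2025.
Targeted learning for inference on data fairness.
arXiv:2502.04309.

\bibitem{schick}
A. Schick. 1986.
On asymptotically efficient estimation in semiparametric models.
\emph{Annals of Statistics} 14(3), 1139--1151.

\end{thebibliography}

\appendix

\section{Stratum Contrasts Proof}
\label{app:ratio}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
  Since $\hat p_g\xrightarrow{P}p_g>0$, we may restrict to the event that both strata are nonempty.
  There $P_n[\hat\phi_g]=0$, so \eqref{eq:compare} holds with $h=h_1-h_0$, where
  \[
    h_g=\bar\Psi_g+\hat\phi_g-\Psi_g-\phi_g .
  \]
  By the triangle inequality and the note after Proposition \ref{prop:linear}, it suffices to show $N_n(h_g)=o_P(1)$.

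  Write $e_g=\bar\Psi_g-\Psi_g$. The definitions give $\hat p_g\hat\phi_g=d_g+p_g\phi_g-e_gS_g$.
  Averaging this over the sample, and separately rearranging it, we obtain
  \begin{align}
    \hat p_g\,e_g&=P_n[d_g]+p_gP_n[\phi_g], \label{eq:error}\\
    \hat p_g\,h_g&=d_g+(p_g-\hat p_g)\,\phi_g+e_g\,(\hat p_g-S_g). \label{eq:ratio}
  \end{align}
  By \eqref{eq:markov} and \eqref{eq:check}, $N_n(d_g)=o_P(1)$.
  As $\phi_g$ is bounded with mean zero, \eqref{eq:markov} also gives $N_n(\phi_g)=O_P(1)$.
  Since $|P_n[f]|\le N_n(f)/\sqrt n$, equation \eqref{eq:error} shows $e_g=o_P(1)$.
  Finally, $N_n(\hat p_g-S_g)=s_n(S_g)\le1$. Taking norms in \eqref{eq:ratio},
  \[
    N_n(h_g)\le\frac{N_n(d_g)+|p_g-\hat p_g|\,N_n(\phi_g)+|e_g|}{\hat p_g}=o_P(1). \qedhere
  \]
\end{proof}

\section{Double Robustness: Consistency and Bias}
\label{app:dr}

For completeness we prove two further claims of \cite[Section 2.3]{rudoler}. No proposition in this paper depends on them.

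\paragraph{Consistency.}
Suppose that at least one of $\hat D$ and $\hat a_g$ is $\mathcal L_2$-consistent.
By \eqref{eq:product}, $P[d_g]=o_P(1)$ and $\|d_g\|\le2$, so \eqref{eq:markov} gives $P_n[d_g]^2\le N_n(d_g)^2/n=o_P(1)$.
Equation \eqref{eq:error}, which is purely algebraic, then yields $\bar\Psi_g\xrightarrow{P}\Psi_g$.

\paragraph{Conditional bias.}
We show that
\begin{equation}
  \E[\bar\Psi_g\mid\cT]-\Psi_g=-\frac{P[(\hat a_g-a_g)(\hat D-D)]}{p_g}+O(n^{-1}),
  \label{eq:bias}
\end{equation}
with a constant depending only on $p=p_g$.
The two strata are disjoint, so $0<p<1$.
Let $K=n\hat p_g\sim\mathrm{Binomial}(n,p)$ and $\mu_s=\E[\hat A_g\mid S_g=s,\cT]\in[-2,2]$.
Conditioning on which observations fall in the stratum gives
\[
  \E[\bar\Psi_g\mid\cT,K]=\mu_1-\mu_0+\mu_0\,\frac nK\quad(K>0),
  \qquad\text{whereas}\qquad
  \frac{P[\hat A_g]}{p}=\mu_1-\mu_0+\frac{\mu_0}{p}.
\]
Read $1/K$ as $0$ when $K=0$, an event of probability $(1-p)^n$. Then
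\[
  \left|\frac1K-\frac1{K+1}\right|\le\frac{3}{(K+1)(K+2)} .
\]
Shifting the index in the binomial sum gives
\[
  \E\frac1{K+1}=\frac{1-(1-p)^{n+1}}{(n+1)p},\qquad
  \E\frac1{(K+1)(K+2)}\le\frac1{(n+1)(n+2)p^2}.
\]
Hence $\E[n/K]=1/p+O(n^{-1})$ and $\E[\bar\Psi_g\mid\cT]=P[\hat A_g]/p+O(n^{-1})$.
Since $P[\hat A_g]/p-\Psi_g=P[d_g]/p$, equation \eqref{eq:product} gives \eqref{eq:bias}.

\section{Thresholded Metrics: Stability}
\label{app:threshold}

We use the notation of Section \ref{sec:thresholded}.
Let $\hat D$ be fitted on $m=m(n)\to\infty$ training observations, and let $\Delta=\|\hat D-D\|_\infty$ be the essential supremum of its error under the law of $X$.

\begin{proposition}[threshold stability]
  Suppose $p_0,p_1>0$ and that, for some $C,\kappa,\epsilon_0>0$,
  \[
    \Prob\big(|D(X)-c|\le\epsilon\mid S_g=1\big)\le C\epsilon^\kappa,
    \qquad 0<\epsilon\le\epsilon_0,\quad g\in\{0,1\}.
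  \]
  Suppose also that $\Delta=O_P(r_m)$ for positive numbers $r_m$ with $r_m^\kappa=o(n^{-1/2})$.
  Then the conclusions of Proposition \ref{prop:ratio} hold for thresholded parity and thresholded equal opportunity.
\end{proposition}

\begin{proof}
  Outside a null set, $\hat D_c(X)\ne D_c(X)$ forces $|D(X)-c|\le\Delta$, and there is no disagreement if $\Delta=0$.
  Hence $q_g\le C\Delta^\kappa$ on the event $\Delta\le\epsilon_0$, whose probability tends to one.
  It follows that $q_g=o_P(n^{-1/2})$, which implies \eqref{eq:check} as shown in Section \ref{sec:thresholded}.
\end{proof}

\end{document}
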